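# SYMMETRIC SNE, SPHERICAL DESIGNS, AND THE EIGHTH CLUSTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $k$ equidistant and equiprobable clusters in large dimension $p$, what picture does symmetric Stochastic Neighbor Embedding (SNE) draw, and does a second sample give the same picture? We answer both questions for the global minimizers of the cost, with point-like clusters and a Gaussian or Student output kernel. When the clusters have equal sizes, the picture approaches a spherical design of the largest possible strength, such as the regular polygon, the icosahedron or the $E_8$ root system.

When the $n$ data are drawn at random, the two usual normalizations of the affinities behave differently. In the plane, matrix normalization always recovers the regular $k$-gon. The row normalization used in practice recovers it if and only if $n\gg p^{\lfloor k/2\rfloor-3}$, and below this threshold its picture remains random. In particular, for $n$ proportional to $p$, it is reproducible with seven clusters and not with eight.

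**Index Terms—** dimensionality reduction, high-dimension, non-convex optimization, spherical designs, consistency

## 1. INTRODUCTION

SNE [1] and its variants, symmetric SNE and t-SNE [2], represent data of $\mathbb R^p$ in a small space $\mathbb R^d$ by minimizing a non-convex cost. Since $\mathbb R^d$ holds at most $d+1$ equidistant points, any larger family of equidistant clusters must be distorted. Séjourné, Couillet and Comon [3] study this distortion for large $n$ and $p$, in the case of three clusters drawn on a line. With unequal class sizes, their analysis favors row normalization of the affinities over matrix normalization. With equal sizes, the two coincide and the limiting critical points form a continuum.

A sample from a balanced mixture, however, is balanced only up to an error of order $n^{-1/2}$. In a degenerate landscape, such an error need not be harmless. We therefore ask: *does the SNE picture of a balanced mixture obey a law of large numbers?*

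Existing theory does not decide this. The articles [4, 5] establish contraction and separation of clusters, without locating them. Large sample limits are obtained in [6, 7] for fixed $p$. In large dimension, Li and Mossel [8] prove that nearly uniform affinities force global minimizers into a vanishing ball, but do not identify the arrangement inside it. Adversarial perturbations of nearly equidistant data are known to change the stationary points of t-SNE [9], and many symmetric critical points are constructed in [10].

Closest to our geometric conclusion are [11], which observes that doubly stochastic affinities tend to produce spherical embeddings, and [12], which characterizes the minimizers of the quartic–quadratic interaction energy as spherical measures with isotropic second moments. That energy is the leading term of our cost, and it generally leaves a continuum of pictures. We resolve this degeneracy to all orders. The idea that a nearly constant kernel ranks polynomials by degree comes from the literature on flat limits [13, 14]. For points constrained to a sphere, the special configurations named in the abstract are known to be universally optimal [15]. Here there is no such constraint, the masses are unequal, and $k$ need not be special.

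Our contributions are the following:

- we expand the cost to any order in $1/p$, keeping track of the class imbalance (Theorem 1);
- for equal class sizes, we show that optimal pictures approach spherical designs of maximal strength (Theorem 2);
- for sampled data, we identify the random functional that selects the row-normalized picture, and show that in every dimension $d\ge2$ no fixed polynomial sample size suffices for all $k$ (Theorem 3 and Corollary 1);
- in the plane, we find the exact threshold $p^{\lfloor k/2\rfloor-3}$ for row normalization, and show that matrix normalization has none (Theorem 4).

Section 2 describes the model, and Section 3 contains the statements and proofs. We abbreviate symmetric SNE as SSNE.

## 2. PROBLEM FORMULATION

### 2.1. The SSNE algorithm

Let $x_1,\dots,x_n\in\mathbb R^p$ and $F_{ij}=f(\frac1p\|x_i-x_j\|^2)$, where $f>0$ and $f'(0)<0$. In the terminology of [3], matrix normalization (MN) and row-matrix normalization and symmetrization (RMNS) are given, for $i\ne j$, by
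$$P_{\mathrm{MN};ij}=\frac{F_{ij}}{\sum_{l\ne l'}F_{ll'}},\qquad P_{\mathrm{RMNS};ij}=\frac1{2n}\Big(\frac{F_{ij}}{\sum_{l\ne i}F_{il}}+\frac{F_{ij}}{\sum_{l\ne j}F_{lj}}\Big).$$
For $\boldsymbol Y=[y_1,\dots,y_n]^T\in\mathbb R^{n\times d}$, put $t_{ij}=\|y_i-y_j\|^2$, $G_{ij}=g(t_{ij})$ and $Q_{ij}=G_{ij}/\sum_{l\ne l'}G_{ll'}$. The cost is
$$C(\boldsymbol Y)=\sum_{i\ne j}P_{ij}\log\frac{P_{ij}}{Q_{ij}}.$$
We take $g=e^{-\varphi}$ with $\varphi(t)=\alpha\log(1+t/\alpha)$ and $\alpha\in(0,\infty]$. The value $\alpha=\infty$, read as $\varphi(t)=t$, is SSNE up to a dilation of $\boldsymbol Y$. The value $\alpha=1$ gives the t-SNE kernel.

### 2.2. The large dimensional setting

Each $x_i$ equals one of $\mu_1,\dots,\mu_k$, where $\|\mu_a-\mu_b\|^2=2m^2>0$ for $a\ne b$. Class $a$ has size $n_a$, and we write $c_a=n_a/n=1/k+\Delta_a$. The quantities $k,d,m,f,\alpha$ are fixed, while $n,p\to\infty$ at arbitrary relative rates and $\Delta\to0$. In the *sampled model*, the $x_i$ are independent and uniform on $\{\mu_1,\dots,\mu_k\}$. Then $\sqrt n\,\Delta$ converges in law to
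$$\xi\sim\mathcal N\big(0,\tfrac1k(I_k-\tfrac1k\mathbb 1_k\mathbb 1_k^T)\big).\tag{1}$$

Let $\varepsilon=f(0)/f(2m^2/p)-1$, which is of order $1/p$, and $N=n(n-1)$. For $i\neq j$ in classes $a$ and $b$,
$$NP_{ij}=(1+\varepsilon\,1_{a=b})\frac{\lambda_a+\lambda_b}2,\qquad \frac1{\lambda_a}=\begin{cases}1+\varepsilon\sum_{a'}c_{a'}\frac{n_{a'}-1}{n-1}&\text{(MN)}\\[2pt] 1+\varepsilon\frac{n_a-1}{n-1}&\text{(RMNS).}\end{cases}$$
The symbol $\mathsf E$ denotes the average over independent class labels $a,b$ of law $c$. Write $\lambda_a=1-\beta-h_a$ with $\mathsf Eh=0$. Then
$$\beta=(1+o(1))\frac\varepsilon k,\qquad h=0\ \text{ (MN)},\qquad h=\varepsilon\big(\Delta+o(\|\Delta\|)\big)\ \text{ (RMNS)}.\tag{2}$$
The last relation follows from $\lambda_b-\lambda_a=\varepsilon\nu\lambda_a\lambda_b(\Delta_a-\Delta_b)$, where $\nu=n/(n-1)$.

Suppose that $\boldsymbol Y$ is non-constant and sends each class $a$ to a single point $\tilde y_a$. After translation, $\tilde y_a=\sqrt R\,z_a$ with $\mathsf Ez=0$ and $\mathsf E\|z\|^2=1$. We call $z=(z_1,\dots,z_k)$ the *picture* and $R$ its *scale*. A picture is *optimal* if it comes from a global minimizer of $C$. Pictures are compared through
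$$\operatorname{dist}(z,z')=\min_{O,\pi}\max_a\|z_a-Oz'_{\pi(a)}\|,$$
where $O$ ranges over orthogonal matrices and $\pi$ over permutations.

### 2.3. Spherical designs

Let $H_\ell(z)$ be the traceless part of the tensor $z^{\otimes\ell}$. Thus $H_0=1$, $H_1(z)=z$, and the entries of $H_\ell$ span the homogeneous harmonic polynomials of degree $\ell$. For $u\in(\mathbb S^{d-1})^k$, with repetitions allowed, put $\bar H_\ell(u)=\frac1k\sum_aH_\ell(u_a)$.

The configuration $u$ is an *$s$-design* [16] if $\bar H_1(u)=\dots=\bar H_s(u)=0$. Equivalently, every polynomial of degree at most $s$ has the same mean on $u$ as on the sphere. We call an $s$-design *nonsingular* if $(\bar H_1,\dots,\bar H_s)$ is a submersion at $u$. This means that no nonzero combination of harmonics of degrees $1,\dots,s$ has zero spherical gradient at every $u_a$.

Let $\tau$ be the largest $s$ for which a $k$-point $s$-design exists. By [16], $\tau\le C_dk^{1/(d-1)}$. We assume throughout that
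$$d\ge2,\qquad k\ge d+2,\qquad \tau\ge2.$$
The last condition fails only when $k=d+2$ is odd [17]. In the plane, every $k\ge4$ is allowed.

## 3. MAIN RESULTS

For a picture $z$, let $\delta_a=\|z_a\|^2-1$, $M_\ell=\mathsf EH_\ell(z)$ and $t=R\|z_a-z_b\|^2$. Note that $\mathsf E\delta=0$ and $M_1=0$. Pictures are uniformly bounded, because $c_a\to1/k$. Set
$$W=\varphi+g-1,\qquad\Lambda(x)=x+\nu^{-1}\log(1-\nu x).$$
Substitution into the cost gives the exact identity
$$\mathcal E(R,z):=\frac{C(\boldsymbol Y)-C(0)}{\nu}=\mathsf E\big[W(t)-\beta\varphi(t)-h_a\varphi(t)\big]+\Lambda\big(\mathsf E[1-g(t)]\big).\tag{3}$$
We also use that, for independent centered copies $y,y'$ with covariance $\Sigma$,
$$\operatorname{Var}\|y-y'\|^2=2\operatorname{Var}\|y\|^2+4\operatorname{tr}\Sigma^2\ \ge\ \tfrac1d(2\operatorname{tr}\Sigma)^2.\tag{4}$$

### 3.1. Reduction to $k$ points

In [3], identical data are assumed to share one representation. We prove this for global minimizers.

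**Proposition 1.** *For all large $n$, the cost attains its infimum, and every global minimizer is non-constant and sends each class to a single point. Its scale and picture satisfy $R=(1+o(1))\bar R$ and $\delta\to0$, where $\bar R=d\varepsilon/(2k)$.*

*Proof.* Let $\boldsymbol Y$ minimize $C$ under the constraints $\|y_i\|\le T_n$, for an arbitrary sequence $T_n\ge1$. Brackets $\langle\cdot\rangle$ denote averages over $i\ne j$.

*Step 1: $\langle G\rangle\to1$.* We use Pinsker's inequality, as in [8]. Since $NP_{ij}\to1$ uniformly, $C(\boldsymbol Y)\le C(0)\to0$, and so $\langle|G/\langle G\rangle-1|\rangle\to0$. By averaging, there are $d+2$ distinct indices among which $\varphi(t_{ij})=-\log\langle G\rangle+o(1)$.

If $\langle G\rangle$ stayed away from $1$ along a subsequence, these $t_{ij}$ would be bounded below. The function $\chi(t)=t\varphi'(t)$ is positive and increasing, so their ratios would tend to $1$. After rescaling, we would obtain $d+2$ distinct equidistant points in $\mathbb R^d$, which is impossible.

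*Step 2: the diameter tends to zero.* Let $i,j$ belong to one class, with $t_{ij}>0$. Consider the two configurations obtained by moving $y_j$ to $y_i$, or $y_i$ to $y_j$. We have $P_{il}=P_{jl}$ for $l\ne i,j$. On average over the two moves, $\sum P\varphi$ therefore decreases by $2P_{ij}\varphi(t_{ij})$ and $\sum G$ increases by $2(1-g(t_{ij}))$. Minimality and the concavity of the logarithm give
$$NP_{ij}\langle G\rangle\le\frac{1-e^{-\varphi(t_{ij})}}{\varphi(t_{ij})}<1.\tag{5}$$
The left side tends to $1$ uniformly, so each class has vanishing diameter. Any two classes account for a fraction of the pairs that is bounded below. By Step 1, the whole configuration has vanishing diameter.

*Step 3: classes are points.* After a translation the constraints are inactive. The derivative of $C$ under dilation thus vanishes:
$$\langle NP\chi\rangle=\frac{\langle G\chi\rangle}{\langle G\rangle}=\langle\chi\rangle-\frac{\langle(1-G)\chi\rangle-\langle1-G\rangle\langle\chi\rangle}{\langle G\rangle}.$$
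Both $\chi$ and $1-G$ equal $(1+o(1))t_{ij}$ uniformly. By (4), applied to the empirical law of the $y_i$, we have $\langle t^2\rangle\ge(1-\frac1n)(1+\frac1d)\langle t\rangle^2$. The last fraction above is therefore at least $(1/d+o(1))\langle t\rangle^2$.

Since $NP_{ij}\ge1-(1+o(1))\varepsilon/k$, it follows that $\langle t\rangle\le(d/k+o(1))\varepsilon$. Using $g(t)\ge1-t$, we get for $i,j$ in one class
$$NP_{ij}\langle G\rangle\ge1+\frac{k-1-d}{k}\,\varepsilon+o(\varepsilon)>1.$$
This contradicts (5) unless $t_{ij}=0$.

The sequence $T_n$ was arbitrary. Hence, for large $n$, the constrained minimizers have diameter less than $1$ for every radius $T\ge1$. The constrained minimum does not depend on $T$, so it is global, and the preceding conclusions apply to all global minimizers.

*Step 4: the scale.* Since $W(t)=t^2/2+O(t^3)$, relations (2)–(4) give, whenever $R\to0$,
$$\mathcal E=R^2\big(\mathsf E\delta^2+2\|M_2\|^2+\tfrac2d+o(1)\big)-2\beta R(1+o(1)).$$
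A 2-design, recentered and renormalized for the weights $c$, achieves $-(d/2+o(1))\beta^2$ at $R=d\beta/2$. A minimizer is therefore non-constant, its ratio $x=R/\beta$ is bounded, and
$$x^2(\mathsf E\delta^2+2\|M_2\|^2)+\tfrac2d\big(x-\tfrac d2\big)^2\le o(1).$$
Thus $x\to d/2$ and $\delta\to0$. □

### 3.2. Expansion of the cost

Let $\psi_j$ denote the $j$-th Taylor coefficient at $0$ of a function $\psi$. Define
$$\omega_\ell=(-2)^\ell W_\ell=\Big(\frac2\alpha\Big)^{\ell}\Big[\frac{\alpha(\alpha+1)\cdots(\alpha+\ell-1)}{\ell!}-\frac\alpha\ell\Big],\qquad B=\frac{2(d+4)}{d+2}\Big(1+\frac3\alpha\Big)-\frac4\alpha,$$
with $\omega_\ell=2^\ell/\ell!$ when $\alpha=\infty$. Both $B$ and the $\omega_\ell$, for $\ell\ge2$, are positive.

**Theorem 1** (Hierarchy of scales)**.** *Fix $L\ge2$ and a sequence $R=(1+o(1))\bar R$, and let $\zeta=h/(2R)$. There are numbers $\mathcal E_0$ and $A=(1+O(R))R^2$, and a scalar multiple $\delta^*=(1+O(R))\zeta$, all independent of $z$, with the following property. For every sequence of pictures with $\delta\to0$,*
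$$\mathcal E(R,z)-\mathcal E_0=(1+o(1))\,U(z)+BR^3\|\mathsf E\zeta z\|^2+o\big(R^3\|\zeta\|^2+R^L\big),\tag{6}$$
*where*
$$U(z)=A\,\mathsf E(\delta-\delta^*)^2+\sum_{\ell=2}^L\omega_\ell R^\ell\|M_\ell\|^2 .$$

By (2), $\zeta=0$ under MN, while $\zeta=\frac kd\Delta+o(\|\Delta\|)$ under RMNS.

*Proof.* The Gegenbauer expansion of the powers of $\langle z,z'\rangle$ gives, with $r=\|z\|^2$ and $r'=\|z'\|^2$,
$$\|z-z'\|^{2j}=\sum_{\ell=0}^jq_{j\ell}(r,r')\,\langle H_\ell(z),H_\ell(z')\rangle .\tag{7}$$
Here $q_{j\ell}$ is a symmetric homogeneous polynomial of degree $j-\ell$, with $q_{\ell\ell}=(-2)^\ell$ and
$$q_{10}=r+r',\quad q_{20}=(r+r')^2+\frac{4rr'}d,\quad q_{21}=-4(r+r'),\quad q_{31}=-6(r+r')^2-\frac{24\,rr'}{d+2}.$$

The values of $A$ and $\delta^*$ will be fixed at the end, from coefficients that do not depend on $z$. For any values of the announced form, set $D=U(z)+R^3\|\zeta\|^2+R^L$. It suffices to obtain (6) with error $o(D)$. We have $R^3\|\delta\|^2=O(D)$ and, for $2\le\ell\le L$,
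$$R^{\ell+1}\|M_\ell\|(\|\delta\|+\|\zeta\|)\le R^{\ell+1/2}\|M_\ell\|^2+R^{\ell+3/2}(\|\delta\|+\|\zeta\|)^2=o(D).\tag{8}$$

*Terms without $h$.* Substitute $r=1+\delta_a$ and $r'=1+\delta_b$ in (7), and average. A monomial $\delta_a^{\sigma}\delta_b^{\sigma'}$ contributes $\langle N_{\ell\sigma},N_{\ell\sigma'}\rangle$, where
$$N_{\ell\sigma}=\mathsf E\,\delta^\sigma H_\ell(z)=O(\|\delta\|^\sigma),\qquad N_{\ell0}=M_\ell,\qquad N_{01}=0,\qquad N_{10}=0.$$
With $\kappa=12+24/(d+2)$, the averaged $(j,\ell)$ term is therefore as follows.

- For $\ell=0$, it is a constant, plus a constant times $\mathsf E\delta^2$, plus an error $O(\|\delta\|^3)$ present only if $j\ge3$. The coefficient of $\mathsf E\delta^2$ is $0$ for $j=1$ and $2$ for $j=2$.
- For $\ell=1$, it is $0$ if $j\le2$, $-\kappa\|\mathsf E\delta z\|^2$ if $j=3$, and $O(\|\delta\|^2)$ if $j\ge4$.
- For $\ell\ge2$, it is $(-2)^\ell\|M_\ell\|^2$ if $j=\ell$, $O(\|M_\ell\|^2+\|M_\ell\|\|\delta\|)$ if $j=\ell+1$, and $O(\|M_\ell\|^2+\|\delta\|^2)$ if $j\ge\ell+2$.

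Let $\psi$ be smooth with $\psi(0)=0$, and expand it through degree $L+1$. The $(j,\ell)$ term carries a factor $R^j$. The Taylor remainder and the term $\ell=L+1$ are $o(R^L)$. With (8), we obtain
$$\mathsf E\psi(t)=\bar\psi+a_\psi\mathsf E\delta^2+\sum_{\ell=2}^L(-2)^\ell\psi_\ell R^\ell\|M_\ell\|^2-\kappa\psi_3R^3\|\mathsf E\delta z\|^2+o(D),\tag{9}$$
where $\bar\psi=O(R)$ and $a_\psi=2\psi_2R^2+O(R^3)$ do not depend on $z$.

We apply (9) to $W$, $\varphi$ and $1-g$. Since $\beta=O(R)$, the term $\beta\mathsf E\varphi$ in (3) contributes a constant, a multiple of $\mathsf E\delta^2$ with a $z$-independent coefficient $O(R^3)$, and an error $o(D)$. The same holds for the $\Lambda$ term. Indeed, for $\psi=1-g$ we have $\Lambda'(\bar\psi)=O(R)$, $\Lambda''=O(1)$ near $0$, and
$$(\mathsf E\psi-\bar\psi)^2=O(R^4\|\delta\|^4+D^2)=o(D).$$

*The term with $h$.* Now average (7) against $\zeta_a$. The first factor $N_{\ell\sigma}$ becomes $\mathsf E\zeta\delta^\sigma H_\ell(z)=O(\|\zeta\|\|\delta\|^\sigma)$, which vanishes for $\ell=\sigma=0$. The $(j,\ell)$ term is as follows.

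- For $\ell=0$, it is a constant times $\mathsf E\zeta\delta$, plus $O(\|\zeta\|\|\delta\|^2)$ if $j\ge2$. The constant is $1$ for $j=1$.
- For $\ell=1$, it is $0$ if $j=1$, $-4\langle\mathsf E\zeta z,\mathsf E\delta z\rangle$ if $j=2$, and $O(\|\zeta\|\|\delta\|)$ if $j\ge3$.
- For $\ell\ge2$, it is $O(\|\zeta\|\|M_\ell\|)$, plus $O(\|\zeta\|\|\delta\|)$ if $j>\ell$.

Each term carries the factor $2\varphi_jR^{j+1}$, and $\zeta\to0$. By (8),
$$\mathsf Eh_a\varphi(t)=2A'\,\mathsf E\zeta\delta-8\varphi_2R^3\langle\mathsf E\zeta z,\mathsf E\delta z\rangle+o(D),$$
where $A'=R^2+O(R^3)$ does not depend on $z$.

*Conclusion.* Since $W_2=1/2$, the total coefficient of $\mathsf E\delta^2$ in (3) is some $A=R^2+O(R^3)$. Put $\delta^*=(A'/A)\zeta$ and complete the square:
$$\mathcal E=\mathcal E_0+U(z)+R^3\big(-\kappa W_3\|\mathsf E\delta z\|^2+8\varphi_2\langle\mathsf E\zeta z,\mathsf E\delta z\rangle\big)+o(D).$$
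Replacing $\delta$ by $\zeta$ in the parenthesis creates an error
$$O\big(R^3\|\delta-\delta^*\|^2+R^3\|\delta-\delta^*\|\|\zeta\|+R^4\|\zeta\|^2\big)=O(R^{1/2}D).$$
Finally, $W_3=-(1+3/\alpha)/6$ and $\varphi_2=-1/(2\alpha)$, so $-\kappa W_3+8\varphi_2=B$. □

Thus a harmonic defect of degree $\ell$ costs about $p^{-\ell}$. Under RMNS, larger classes are also pushed slightly outwards, which produces an additional term of order $p^{-3}\|\Delta\|^2$.

In all the proofs below, we use (6) to compare an optimal picture with a competitor *at the same scale* $R$. One kind of competitor recurs. If $v$ is a nonsingular $s$-design, the implicit function theorem provides unit vectors $u_a\to v_a$ such that $z'_a=\sqrt{1+\delta_a^*}\,u_a$ satisfies $M_1=\dots=M_s=0$. Since $\mathsf E\delta^*=0$, this is a picture. We call it a *lift* of $v$. For $L=s+1$,
$$U(z')=\omega_LR^L\big(\|\bar H_L(v)\|^2+o(1)\big).\tag{10}$$

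### 3.3. Balanced classes

Let $\mathcal D^*$ be the compact set of $k$-point $\tau$-designs that minimize $\|\bar H_{\tau+1}\|$.

**Theorem 2** (Designs of maximal strength)**.** *Assume $\|\Delta\|^2=o(p^{1-\tau})$, as holds when the class sizes are equal. Under both normalizations and for every $\alpha$, all limit points of optimal pictures belong to $\mathcal D^*$.*

*Proof.* Take $L=\tau+1$, so that $R^2\|\Delta\|^2=o(R^L)$. Recenter and renormalize some $v\in\mathcal D^*$ into a picture $z'=v+O(\|\Delta\|)$. For $z'$, the quantities $\delta-\delta^*$ and $M_2,\dots,M_\tau$ are $O(\|\Delta\|)$. By (6), an optimal picture $z$ satisfies
$$U(z)\le\omega_LR^L\big(\|\bar H_L(v)\|^2+o(1)\big).$$
Hence $M_\ell\to0$ for $\ell\le\tau$, and $\limsup\|M_L\|\le\|\bar H_L(v)\|$. □

In the plane, $\mathcal D^*$ consists of the regular $k$-gons (see Section 3.5). The uniqueness of tight designs [16, 18] identifies further limits:

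| $(d,k)$ | $\tau$ | Limiting picture |
|---|---|---|
| $(3,6)$ | 3 | octahedron |
| $(3,12)$ | 5 | icosahedron |
| $(8,240)$ | 7 | roots of $E_8$ |
| $(24,196560)$ | 11 | minimal vectors of the Leech lattice |

### 3.4. Sampled classes

In the sampled model, Theorem 2 applies in probability once $n\gg p^{\tau-1}$. For smaller samples, the extra RMNS term competes with the harmonic defects.

Suppose that $n=O(p^r)$ for an integer $r\ge1$. Every subsequence then has a further subsequence along which
$$n\bar R^{\,s-3}\to\infty,\qquad n\bar R^{\,s-2}\to\rho\in[0,\infty),\tag{11}$$
for some integer $3\le s\le r+2$. The set of optimal pictures depends on the sample only through $\Delta$. By Skorokhod's representation theorem, we may assume that $\sqrt n\,\Delta\to\xi$ almost surely, with $\xi$ as in (1).

**Theorem 3** (Selection by the sampling error)**.** *Under RMNS, assume (11) and $\sqrt n\,\Delta\to\xi$. Define*
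$$\Phi_\xi(u)=\rho\,\omega_{s+1}\|\bar H_{s+1}(u)\|^2+\frac B{d^2}\Big\|\sum_a\xi_au_a\Big\|^2 .$$
*If $v$ is a nonsingular $s$-design, then every limit point $u$ of optimal pictures is an $s$-design with $\Phi_\xi(u)\le\Phi_\xi(v)$.*

*Proof.* Take $L=s+1$ and multiply (6) by $n/R^3$. Since $\sqrt n\,\zeta\to(k/d)\xi$, the last error term becomes $o(1)$. By (10), the value at a lift of $v$ tends to $\Phi_\xi(v)$.

For optimal pictures $z$, the quantity $nU(z)/R^3$ is therefore bounded. By (11), this forces $M_\ell\to0$ for $\ell\le s$. Keeping only the term $\ell=s+1$ of $U(z)$ and passing to the limit gives $\Phi_\xi(u)\le\Phi_\xi(v)$. □

**Corollary 1.** *For every $d\ge2$ there is a constant $K_d$ such that the following holds in the sampled model. If $r\ge1$ is an integer, $k\ge K_dr^{d-1}$ and $n=O(p^r)$, then no choice of optimal RMNS pictures converges in probability, for $\operatorname{dist}$, to a deterministic configuration.*

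*Proof.* Pass to a subsequence satisfying (11). By [19], $\mathbb S^{d-1}$ carries a $j$-design of every cardinality at least $C'_dj^{d-1}$. We can thus split the labels into three blocks, each carrying a $(2r+4)$-design.

Rotate the blocks independently. Their union $v$ remains a $2s$-design, so $\bar H_{s+1}(v)=0$. It is also nonsingular as an $s$-design. Indeed, the squared spherical gradient of a polynomial of degree at most $s$ has degree at most $2s$. If it vanishes on $v$, then its mean on the sphere is zero and the polynomial is constant there.

Before rotation, the three block sums $\sum\xi_av_a$ are independent nondegenerate Gaussian vectors, because each block is centered and spans $\mathbb R^d$. With positive probability, their lengths satisfy the triangle inequalities. The blocks can then be rotated so that $\Phi_\xi(v)=0$.

On this event, Theorem 3 shows that every limit point is a design satisfying $\sum_a\xi_au_a=0$. For a fixed design, and for each of its finitely many relabelings, this equation has probability zero. It is also invariant under orthogonal maps, so convergence in probability is excluded. □

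### 3.5. The planar case

We now identify $\mathbb R^2$ with $\mathbb C$. Then $\|\bar H_\ell(u)\|^2=2^{1-\ell}|\frac1k\sum_au_a^\ell|^2$. Write
$$\Pi(w)=\prod_a(w-u_a)=\sum_{j=0}^k\pi_jw^j .$$
Since $|u_a|=1$, we have $\pi_j=\pi_0\overline{\pi_{k-j}}$. By Newton's identities, $u$ is an $s$-design, for $s<k$, exactly when $\pi_{k-1}=\dots=\pi_{k-s}=0$. In that case $\pi_1=\dots=\pi_s=0$ as well. In particular, *every $\lfloor k/2\rfloor$-design is a regular $k$-gon*.

Moreover, an $s$-design with more than $2s$ distinct points is nonsingular, because a nonzero trigonometric polynomial of degree at most $s$ has at most $2s$ zeros.

**Lemma 1.** *Let $d=2$, $s\ge2$ and $k\ge2s+2$.*

*(a) The nonsingular $s$-designs are dense among the $s$-designs.*

*(b) Fix an $s$-design $u$ and $\rho\ge0$, and draw $\xi$ from (1). Almost surely, $u$ does not minimize $\Phi_\xi$ over the $s$-designs.*

*Proof.* (a) We use a classical construction for self-inversive polynomials; see [20]. For $\eta\ge0$, let
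$$V_\eta(w)=\tfrac1ke^{-\eta(k-1)}\,w\,\Pi'(e^\eta w),\qquad V_\eta^*(w)=w^k\,\overline{V_\eta(1/\bar w)},$$
$$\Pi_\eta=V_\eta+\pi_0V_\eta^*=\sum_{j=0}^k\Big(\frac jke^{-\eta(k-j)}+\frac{k-j}ke^{-\eta j}\Big)\pi_jw^j .$$
By the Gauss–Lucas theorem, the zeros of $V_\eta$ lie in $|w|\le e^{-\eta}$. For $\eta>0$, the quotient $V_\eta/V^*_\eta$ is thus a Blaschke product of degree $k$. It takes the value $-\pi_0$ at $k$ distinct points of the unit circle, and these are the roots of $\Pi_\eta$.

The polynomial $\Pi_\eta$ is monic and has the same vanishing coefficients as $\Pi_0=\Pi$. Its roots therefore form nonsingular $s$-designs $u(\eta)$ which, suitably labeled, tend to $u$ as $\eta\to0$.

(b) Write $u_a=e^{\mathrm i\theta_a}$ and regard $\Phi_\xi$ as a function of $\theta$. We first find a deterministic non-constant $v\in\mathbb R^k$ such that $\sum_av_au_a=0$, and such that $\partial_v\Phi_\xi(\theta)=0$ whenever $u$ is a minimizer.

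If the $u_a$ are distinct, the $s$-designs near $u$ form a manifold of dimension $k-2s\ge2$. Any non-constant tangent vector will do.

Otherwise, group the labels according to the value of $u_a$, and let $\theta(\eta)\to\theta$ be the angles of $u(\eta)$. For the group located at $w_0$, the sum of the $\theta_a(\eta)-\theta_a$ equals
$$-\frac1{2\pi}\oint\log(w/w_0)\,\frac{\Pi'_\eta(w)}{\Pi_\eta(w)}\,dw,$$
where the contour is a small circle around $w_0$. This is smooth in $\eta$, hence $O(\eta)$.

Now choose $w_0$ of multiplicity $r\ge2$. Leibniz's rule gives $\Pi_\eta^{(r-2)}(w_0)=O(\|\theta(\eta)-\theta\|^2)$. On the other hand,
$$\partial_\eta\Pi_\eta|_{\eta=0}=\tfrac2k\big(w^2\Pi''-(k-1)w\Pi'\big)$$
vanishes to order exactly $r-2$ at $w_0$. Hence $\|\theta(\eta)-\theta\|$ is at least a constant times $\sqrt\eta$.

Let $v$ be a limit point of $(\theta(\eta)-\theta)/\|\theta(\eta)-\theta\|$. It is a unit vector with zero sum on every group, so it is non-constant and $\sum_av_au_a=0$. Permuting labels within groups turns $u(\eta)$ into other designs tending to $u$. At a minimizer, the derivative of $\Phi_\xi$ is thus nonnegative along every such permutation of $v$. These permuted vectors sum to zero, so $\partial_v\Phi_\xi(\theta)=0$.

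In both cases, $\partial_v\Phi_\xi(\theta)$ is a constant plus a positive multiple of the quadratic form
$$2\operatorname{Re}\Big(\mathrm i\sum_a\xi_av_au_a\cdot\overline{\sum_b\xi_bu_b}\Big)=-\sum_{a,b}\xi_a\xi_b(v_a-v_b)\sin(\theta_a-\theta_b).$$
If this form were zero, we would have $v_a=v_b$ whenever $u_a\ne\pm u_b$. A 2-design is not contained in a line, so $v$ would be constant. The form is therefore nonzero on $\mathbb R^k$.

Its left-hand expression is unchanged when a constant is added to all the $\xi_a$. It is thus also nonzero on the hyperplane $\sum_a\xi_a=0$, where $\xi$ has a density. A non-constant polynomial in $\xi$ vanishes with probability zero, which proves (b). □

**Theorem 4** (Sharp threshold in the plane)**.** *Consider the sampled model with $d=2$, $k\ge4$ and any $\alpha\in(0,\infty]$.*

*(i) Under MN, all optimal pictures converge in probability to the regular $k$-gon, whatever the relative growth of $n$ and $p$.*

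*(ii) Under RMNS, the same holds if $n/p^{\lfloor k/2\rfloor-3}\to\infty$.*

*(iii) Under RMNS, if $n=O(p^{\lfloor k/2\rfloor-3})$, then*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{S\in(\mathbb R^2)^k}\ \mathbb P\big(\operatorname{dist}(z,S)\le\eta\text{ for some optimal picture }z\big)=0 .$$

*Proof.* For (i) and (ii), take $L=\lfloor k/2\rfloor$ and use the almost sure representation of Section 3.4. In both cases $R^3\|\zeta\|^2=o(R^L)$. The regular $k$-gon is a nonsingular $(L-1)$-design with $\bar H_L=0$. By (10), its lift satisfies $U=o(R^L)$, and by (6) so does every optimal picture. All limit points are then $L$-designs, that is, regular $k$-gons.

In case (iii) we have $k\ge8$, since $n\to\infty$. Suppose that the conclusion fails. Along a subsequence, there are $\eta_n\to0$ and configurations $S_n$ for which the probability exceeds a fixed positive number. The $S_n$ are bounded. After further extraction, $S_n\to S$ and (11) holds with $s\le\lfloor k/2\rfloor-1$, so that $k\geq 2s+2$.

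In the almost sure representation, the events in question occur infinitely often with positive probability. When they do, some orthogonal image of a relabeling of $S$ is a limit point of optimal pictures. By Theorem 3 and Lemma 1(a), it is an $s$-design that minimizes $\Phi_\xi$ over all $s$-designs. But $\Phi_\xi$ is invariant under orthogonal maps, and $S$ has finitely many relabelings. Lemma 1(b) shows that this event has probability zero, a contradiction. □

Statement (iii) excludes every deterministic limit, including the polygon. By conditioning on one sample, it also shows that two independent samples give pictures at non-vanishing distance, even after alignment and relabeling.

In the regime $p/n\to\gamma\in(0,\infty)$ of [3], case (ii) holds for $4\le k\le7$ and case (iii) for $k\ge8$. In the latter case $s=3$. For the Gaussian kernel, the limiting pictures then minimize
$$\frac{-2m^2f'(0)}{9\gamma k^3f(0)}\Big|\sum_au_a^4\Big|^2+\Big|\sum_a\xi_au_a\Big|^2\quad\text{subject to}\quad|u_a|=1,\ \ \sum_au_a=\sum_au_a^2=\sum_au_a^3=0 .$$
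For $k=8$, the constraints say that $\Pi$ is a polynomial in $w^4$. The picture consists of two squares inscribed in the same circle. Under MN their relative angle tends to $\pi/4$. Under RMNS it depends on the sampling error, and is almost surely different from $\pi/4$ in the limit.

## 4. CONCLUDING REMARKS

In large dimension, SSNE arranges equidistant clusters of equal size by cancelling spherical harmonics one degree at a time, for as long as the number of clusters allows. Each further degree is enforced more weakly, by a factor of order $1/p$. The regular $k$-gon is determined only at degree $\lfloor k/2\rfloor$, whereas row normalization converts sampling errors into a term of order $p^{-3}n^{-1}$. The threshold of Theorem 4 is the point where these two costs meet. The advantage of RMNS found in [3] for three clusters on a line thus comes with a drawback: in the plane, it can lose a law of large numbers that MN retains.

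These results concern global minimizers, noiseless clusters and a common input bandwidth. They do not quantify the size of the random distortion, or the time that gradient descent needs to reach the optimum. It also remains to find the exact threshold for $d\ge3$, and to determine the effect of within-class noise and of perplexity calibration.
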